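# Bayesian Reinforcement Learning via Sparse Trees of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online planning in Bayes-adaptive Markov decision processes with finitely many states and actions. Grover, Basu and Dimitrakakis (2020) proposed to plan over stationary policies instead of single actions. Their guarantee needs two assumptions on the belief, and its error does not vanish with more computation. We remove both assumptions and the error floor. For every prior and every accuracy, a tree of stationary policies is near-Bayes-optimal at a depth logarithmic in the effective horizon $\tau=1/(1-\gamma)$, and this order is optimal. For fixed numbers of states and actions and fixed accuracy, planning then takes $\tau^{O(\log\log\tau)}$ simulator calls, where earlier general guarantees are exponential in $\tau$. When rewards are known, a variant costs about the square root of exact dynamic programming.

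## 1 INTRODUCTION

A reinforcement learning agent has to collect reward in an environment that it does not know. Given a prior over environments, the best compromise between learning and earning is the *Bayes-optimal* policy. Computing it means searching a tree of future beliefs, whose depth is of the order of the effective horizon $\tau=1/(1-\gamma)$.

The Deeper Sparser Sampling (DSS) algorithm of Grover et al. (2020) shortens this tree. Each of its edges runs a Thompson-sampled stationary policy for $K$ steps, so a horizon $T$ costs $O((NM)^{T/K})$ simulator calls with $N$ policies and $M$ samples per node. Their main theorem assumes that the belief error at stage $h$ is at most $\epsilon_0/h$, and that $\beta(\mu)\beta(\mu')\le C/D(\mu,\mu')$ for a distance $D$ between models. It bounds the loss by
$$2\epsilon_0K\ln\frac1{1-\gamma^K}+\frac{2(KC+\gamma^K)}{1-\gamma}$$
plus a sampling term. Since $K\ge\tau(1-\gamma^K)$, the second term is at least $2\tau\min\{1,C\tau\}$ for every $K$, $N$ and $M$. Values are at most $\tau$, so the bound is informative only if $C<1/(2\tau)$.

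We show that planning over stationary policies works for *every* prior and to *any* accuracy, once the planner also chooses when each policy ends. A depth of $O(\log\tau)$ suffices, and no smaller order does.

Section 2 gives the setting and earlier work, and Section 3 gives the algorithm. Section 4 states the results and derives the main theorem from five lemmas. The appendices contain the remaining proofs.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Markov Decision Process (MDP)

**Definition 1.** An MDP $\mu$ has finite sets of states and actions, of sizes $S$ and $A$. Playing a pair $x=(s,a)$ produces an observation $(r,s')$, a reward in $[0,1]$ and a next state, with an arbitrary law $P_\mu(\cdot\mid x)$.

We treat the discount $\gamma\in(0,1)$ as a lifetime. After each step, an independent coin sends the process to a terminal state $\dagger$ with probability $1/\tau$. All value functions vanish at $\dagger$. The normalised value of a policy $\pi$ is
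$$V^\pi_\mu(s)=\mathbb E\sum_{t<\text{lifetime}}r_t/\tau\in[0,1].$$
This is $1-\gamma$ times the usual discounted value. A loss of $\varepsilon$ is therefore at most $\varepsilon/(1-\gamma)$ in the units of Grover et al.

### 2.2 Bayes Adaptive MDP (BAMDP)

A belief $\beta$ is any probability measure on a standard Borel set of MDPs. Put $v^\pi_\beta=\int V^\pi_\mu\,d\beta$ and $v^*_\beta=\sup_\pi v^\pi_\beta$. The BAMDP has hyper-states $(s,\beta)$. A call to its *generative model* takes $(x,\beta)$, draws $(r,s')$ from the predictive law, and returns it together with the posterior $\beta'$.

Write $r(x,\beta)$ for the predictive mean reward and $P_\beta(z\mid x)$ for the predictive law of the next state. For $x=(s,a)$ and bounded measurable $\phi$ and $F$, define
$$T_x\phi(\beta)=\mathbb E\,\phi(\beta'),\qquad \mathcal LF(x,\beta)=\gamma\,\mathbb E F(s',\beta')-F(s,\beta).$$
The operator $T_x$ describes one free sample of $x$. Samples are independent given $\mu$, so the $T_x$ commute with each other and with $\mathcal L$.

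**Definition 2.** A function $\phi$ of the belief is *monotone* if $T_x\phi\ge\phi$ for all $x$.

By Jensen's inequality, a convex nondecreasing function of monotone functions is monotone.

### 2.3 Related Work

**Myopic:** Posterior sampling (Strens, 2000) plans in one sampled model and need not be near-Bayes-optimal. Bonus methods (Kolter and Ng, 2009) are near-Bayes-optimal on all but a bounded number of steps under Dirichlet priors. This does not control the value at the initial belief, because one step can be irreversible. Batched and low-switching algorithms (Perchet et al., 2016; Qiao et al., 2022) change policy rarely, but they target regret rates in problems that reset.

**Lookahead:** Sparse sampling (Kearns et al., 2002) applies to every prior, at a cost exponential in $\tau$. Its refinements (Wang et al., 2005; Grill et al., 2016) remain exponential in the worst case, and BAMCP (Guez et al., 2012) has an asymptotic guarantee. Other bounds depend on a covering number of the beliefs or on the time needed to identify the model (Lee et al., 2018; Arumugam and Singh, 2022). For finitely many models and parity objectives, Bordais and Raskin (2026) obtain a recursion depth that grows with the number of models and exponentially with the bit length of their probabilities. If rewards are known, transition counts determine the belief (Duff, 2002). Exact dynamic programming to horizon $T$ then has on the order of $T^{S^2A-S+1}$ hyper-states.

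**Our contribution:** We give an assumption-free guarantee at the optimal order of depth. To our knowledge it is the first planning bound subexponential in $\tau$ that holds for all priors and reward distributions. It also lowers the polynomial exponent when rewards are known.

Several ingredients are borrowed. The tree of stationary policies comes from Grover et al., and options from Sutton et al. (1999). Smoothing the value of a restricted policy class to obtain an approximate supersolution is Krylov's (1999) method for controlled diffusions. Barles and Jakobsen (2007) combined it with switching costs. Stabilising a posterior by revealing extra samples is the idea of pinning (Montanari, 2008; Raghavendra and Tan, 2012). We also use the occupancy argument of Derman and Strauch (1966) and the matrix forest theorem.

## 3 LOGARITHMIC-DEPTH SPARSE SAMPLING (LSS)

An *option* $o=(\sigma,k)$ consists of a deterministic stationary policy $\sigma$ and termination probabilities $k(s)\in\{2^{-j}:0\le j\le\log_2\tau\}$. It plays at least one step of $\sigma$, and on each arrival at a state $s$ it ends with probability $k(s)$. There are
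$$N=\big(A(1+\lfloor\log_2\tau\rfloor)\big)^S$$
options, and $k\equiv1$ gives the single actions. Let $\theta$ be the number of steps until the option or the lifetime ends. The best value obtainable from $h$ options is given by $v^0=0$ and
$$v^h(s,\beta)=\max_oQ^h(s,\beta,o),\qquad Q^h(s,\beta,o)=\mathbb E\Big[\sum_{t<\theta}r_t/\tau+v^{h-1}(s_\theta,\beta_\theta)\Big].$$

**Algorithm 1:** $\mathrm{PLAN}(s,\beta,h)$.

1. If $h=0$, return the value $0$.
2. Simulate each option $o$ from $(s,\beta)$, independently $M$ times, including the lifetime coin.
3. If the lifetime ends during a run, score the run by its last reward. Otherwise score it by the value of $\mathrm{PLAN}(s_\theta,\beta_\theta,h-1)$.
4. Let $\hat Q(o)$ be the mean score of $o$. Return $\max_o\hat Q(o)$ and a maximiser.

For $h=H,\dots,1$, LSS calls PLAN at the current hyper-state with depth $h$ and executes the returned option. Afterwards it keeps its last stationary policy.

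LSS differs from DSS in two ways, and an assumption-free guarantee needs both. First, a Thompson generator never proposes an action that is suboptimal in every model. Such an action may be the only way to identify the model before an irreversible choice. Second, a fixed block length $K\ge3$ fails when a signal is shown, leaves the state, and must be acted on within the same block.

## 4 THEORETICAL ANALYSIS

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. There is a depth*
$$H=O\Big(\frac{S^{18}A^3}{\varepsilon^6}\,\ln\frac4\varepsilon\,\ln\frac{2SA\tau}{\varepsilon}\Big)$$
*such that, with $M=\lceil 8H^2(H+1)^2\varepsilon^{-2}\ln(8HN/(\varepsilon\delta))\rceil$, for every prior $\beta$ and every state $s$,*
$$v^{\mathrm{LSS}}_\beta(s)\ge v^*_\beta(s)-\varepsilon$$
*with probability at least $1-\delta$ over the simulation seeds. The expected total number of generative calls is at most $4\tau(NM)^H$. For fixed $S,A,\varepsilon,\delta$ this is $\tau^{O(\log\log\tau)}$.*

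The dependence of the depth on $\tau$ cannot be improved.

**Theorem 2.** *Let $n=\lfloor\log_{16}\tau\rfloor-9\ge1$. There is a finitely supported prior over MDPs with four states, two actions and known rewards, for which every policy that uses at most $n/150$ stationary policies in succession loses at least $0.15$. This holds even with randomised stationary policies and arbitrary history-dependent switching times.*

With finitely many observations, nodes of the tree can be merged.

**Theorem 3.** *Suppose each pair has at most $Y$ possible observations, and let $d=SA(Y-1)$. Fix $S,A,Y,\varepsilon$. For every prior, a memoised version of LSS has expected loss at most $\varepsilon$. It uses $\tau^{1+d/2}(\log\tau)^{O(1)}$ generative calls and arithmetic operations in expectation.*

For known rewards $Y=S$. The exponent is then $1+SA(S-1)/2$, against $S^2A-S+1$ for exact dynamic programming.

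### 4.1 Proof Overview

We charge a small penalty per option. The resulting value nearly satisfies the Bellman inequality along every option, and we extend this inequality to every policy.

Let $c_0$ be a small absolute constant, and set
$$\xi=\frac{c_0\varepsilon}{S^3},\quad \lambda=\frac{\varepsilon}{8S},\quad \rho=\frac\xi A,\quad L=\ln\frac{SA\tau}{\xi},\quad u=\frac{\xi^5}{A^3L},\quad \kappa=\xi u,\quad H=\Big\lceil\frac{\ln(4/\varepsilon)}\kappa\Big\rceil .$$
In this section and Appendix A, $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

**Lemma 1 (Penalised Value).** *There is a function $W(s,\beta)\in[0,1]$ such that each $W(s,\cdot)$ is monotone, $W\le v^H+\varepsilon/4$, and for every option and hyper-state*
$$\mathbb E\Big[\sum_{t<\theta}r_t/\tau+W(s_\theta,\beta_\theta)\Big]\le W(s,\beta)+\kappa.\tag{1}$$

The function $W$ need not be regular in the belief, so we average it over a random amount of future data. Let $m(l)=\rho(l+1)$, and let $Z_l$ be a nonnegative integer variable with
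$$\mathbb P(Z_l\ge j)=\Big(\frac{m(l)}{m(l)+j}\Big)^2,\qquad j=0,1,\dots$$
For a vector $n$ of pair counts, define $G_n=\prod_x\mathbb E\big[T_x^{Z_{n_x}}\big]$.

A *sampling process* queries pairs $x_0,x_1,\dots$ of the true MDP adaptively, with a finite expected number of queries. The pairs need not form a trajectory. After $i$ queries, let $\beta_i$ be the posterior and $n^i$ the pair counts. Define the smoothed value and the *clock* by
$$\bar\phi_i=G_{n^i}\phi(\beta_i),\qquad \Lambda_i=\sum_{l<i}\frac5{m(n^l_{x_l})}.$$
If $\phi$ also depends on a pair, $\bar\phi_i$ is evaluated at $x_i$ unless another pair is named.

**Lemma 2 (Smoothing).**

*(a) If $\phi\ge0$, then $T_xG_n\phi\le e^{3/m(n_x)}G_n\phi$. For $l\ge i$, the functions $G_{n^l}\phi$ and $G_{n^i}\phi$ are within a factor $e^{2(\Lambda_l-\Lambda_i)/5}$ of each other. Hence $e^{-\Lambda_i}\bar\phi_i$ is a supermartingale.*

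*(b) If $\phi$ is monotone, then $G_n\phi$ is nondecreasing in $n$. If also its values lie in an interval of length $R$, then*
$$\mathbb E\sum_i(G_{n^{i+1}}-G_{n^i})\phi(\beta_{i+1})\le4\rho SAR.$$

Tiny differences in value between states can be crossed very often. The next lemma removes them and makes the remaining differences pay for themselves.

**Lemma 3 (Flattening).** *There are functions $F(s,\beta)$, $\Psi(\beta)$ and $J(x,\beta)\in[0,1]$ with the following properties, where*
$$c(x,\cdot)=T_x\Psi-\Psi,\qquad g=r/\tau+\mathcal LF+\lambda J-\lambda S/\tau.$$

*(a) $-2\le F\le W$. The functions $\Psi$ and $\Psi\pm F(s,\cdot)$ are monotone, and the values of $\Psi$ lie in an interval of length $24S^2$.*

*(b) $\mathbb E\sum_{t<\theta}g(x_t,\beta_t)\le4S\kappa$ for every option and hyper-state.*

*(c) $g\ge-2J-c-2/\tau$.*

The main step passes from options to arbitrary policies. It inserts *side* queries, which the policy ignores and which exist only in the analysis. The policy's own queries are called *real*.

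**Lemma 4 (Transfer).** *Let $p,q$ be functions of $(x,\beta)$ with values in $[1/\tau,\,34S^2]$. Suppose that $\mathbb E\sum_{t<\theta}(p-q)(x_t,\beta_t)\le4S\kappa$ for every option and hyper-state. Then the trajectory of any policy can be interleaved with side queries to form a sampling process with*
$$\mathbb E\sum_{\rm real}(\bar p_i-\bar q_i)\le O(S\xi)\Big(1+\mathbb E\sum_{\rm real}(\bar p_i+\bar q_i)\Big),\qquad \mathbb E\sum_{\rm side}\bar q_i\le O(S^3\xi).$$

**Lemma 5 (Sampling Error).** *With $M$ as in Theorem 1, $v^{\rm LSS}_\beta(s)\ge v^H(s,\beta)-\varepsilon/2$ with probability at least $1-\delta$. The expected number of calls is at most $4\tau(NM)^H$.*

**Proof of Theorem 1.** Fix a policy $\pi$. Put $q=2J+c+3/\tau$ and $p=g+q$. By Lemma 3, these satisfy the hypotheses of Lemma 4. In the resulting process, let $\mathcal G,\mathcal Q,\mathcal J$ be the expected sums of $\bar g_i,\bar q_i,\bar J_i$ over real queries.

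The process $\bar\Psi_i$ is a submartingale whose expected increments are at least $\bar c_i$. The expected number of real queries is $\tau$. Hence $\mathcal Q\le2\mathcal J+24S^2+3$. Lemma 4 gives $\mathcal G\le O(S\xi)(1+\mathcal G+2\mathcal Q)$. For small $c_0$ it follows that
$$\mathcal G\le O(S^3\xi)+\lambda\mathcal J.\tag{2}$$

Let $s_i$ be the real state after $i$ queries, and let $\Phi_i=G_{n^i}F(s_i,\cdot)(\beta_i)$. This process ends at $0$. Its expected increment has two parts.

- The first part keeps $G_{n^i}$ fixed. It equals $\overline{\mathcal LF}_i$ on a real query. On a side query it is at most $\bar c_i\le\bar q_i$, because $\Psi-F(s_i,\cdot)$ is monotone.
- The second part comes from replacing $G_{n^i}$ by $G_{n^{i+1}}$. Since $\Psi-F(s_{i+1},\cdot)$ is monotone, it is at most $(G_{n^{i+1}}-G_{n^i})\Psi(\beta_{i+1})$.

Summing, and using Lemmas 2(b) and 4, we get
$$-\Phi_0\le\mathbb E\sum_{\rm real}\overline{\mathcal LF}_i+O(S^3\xi).$$
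Smoothing does not change $r$, since $T_xr=r$. The definition of $g$ and (2) therefore give
$$v^\pi_\beta(s)=\mathcal G-\lambda\mathcal J+\lambda S-\mathbb E\sum_{\rm real}\overline{\mathcal LF}_i\le\Phi_0+\lambda S+O(S^3\xi).$$
The operator $G_0$ draws no sample except with probability at most $SA\rho^2$, so $\Phi_0\le W(s,\beta)+SA\rho^2$. For small $c_0$ we conclude that
$$v^*_\beta(s)\le W(s,\beta)+\varepsilon/4\le v^H(s,\beta)+\varepsilon/2.$$
Lemma 5 completes the bound. For fixed $S,A,\varepsilon,\delta$ we have $H=O(\log\tau)$ and $\ln(NM)=O(\log\log\tau)$. ∎

## 5 DISCUSSION AND FUTURE WORK

For fixed numbers of states and actions and a small fixed loss, the worst-case depth of a near-Bayes-optimal tree of stationary policies is $\Theta(\log\tau)$. The upper bound allows correlated priors, continuous rewards and irreversible transitions. The recursion of LSS holds only $O(H)$ beliefs at a time.

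The improvement is in the horizon and in the assumptions. The powers of $S$, $A$ and $1/\varepsilon$ in $H$ are large and have not been optimised, and we make no claim of practical speed. Theorem 2 concerns depth only. We leave open whether a number of calls polynomial in $\tau$ suffices for arbitrary reward distributions.

## A Proofs of Section 4

### A.1 Proof of Lemma 1

Let $W$ be the fixed point of the contraction
$$W\mapsto(1-\kappa)\max_o\mathbb E\Big[\sum_{t<\theta}r_t/\tau+W(s_\theta,\beta_\theta)\Big].$$
The expectation $\mathbb E\theta/\tau$ is the probability that the lifetime ends during the option. So the map preserves the range $[0,1]$, and (1) follows.

An option does not consult the belief, so its expectation commutes with every $T_x$. The map therefore preserves monotonicity. Its $H$-th iterate from $0$ is at most $v^H$, and is within $(1-\kappa)^H\le\varepsilon/4$ of $W$. ∎

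### A.2 Proof of Lemma 2

**(a)** The variable $Z_l$ is the integer part of a variable with density $f_m(y)=2m^2/(m+y)^3$, where $m=m(l)$. For $m'\ge m$,
$$\frac{f_m(y)}{f_m(y+1)}\le(1+1/m)^3,\qquad \frac m{m'}\le\frac{f_{m'}(y)}{f_m(y)}\le\Big(\frac{m'}m\Big)^2 .$$
The first inequality gives the bound on $T_xG_n\phi$. The second, together with $m(l+1)/m(l)\le e^{1/m(l)}$, gives the comparison. Combining them gives the supermartingale.

**(b)** For monotone $\psi$,
$$\mathbb E[T_x^{Z_l}]\psi-\psi=\sum_{j\ge1}\mathbb P(Z_l\ge j)\,(T_x^j-T_x^{j-1})\psi\tag{3}$$
has nonnegative terms. They increase with $l$, which proves the first claim.

Fix $x$, and let $\psi_i$ be $G_{n^i}\phi$ with the factor for $x$ omitted. Extend the process by querying $x$ forever after it ends. Let $i_l$ be the time at which the count of $x$ reaches $l$, and put $a_l=\mathbb E\psi_{i_l}(\beta_{i_l})$.

Between $i_l$ and $i_{l+j}$, the process $T_x^{\,l+j-n^i_x}\psi_i(\beta_i)$ is a bounded submartingale. A query of $x$ preserves its expectation, and any other query does not decrease it. Thus
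$$\mathbb E\,T_x^j\psi_{i_l}(\beta_{i_l})\le a_{l+j}.$$
In particular $a_l$ is nondecreasing, and its total increase is at most $R$.

We have $\mathbb P(Z_{l-1}\ge j)\ge(1-\frac2{l+1})\mathbb P(Z_l\ge j)$. By (3), the query that raises the count of $x$ to $l$ therefore contributes at most
$$\frac2{l+1}\,\mathbb E[a_{l+Z_l}-a_l]=\sum_{j\ge1}\frac{2\rho\,m(l)}{(m(l)+j)^2}\,(a_{l+j}-a_{l+j-1})$$
in expectation. Now sum over $l$. Since $m(l-j)+j\ge m(l)+j/2$, the coefficient of $a_l-a_{l-1}$ is at most
$$\sum_{j\ge1}\frac{2\rho\,m(l)}{(m(l)+j/2)^2}\le4\rho.$$
Summing over the $SA$ pairs proves the bound. ∎

### A.3 Proof of Lemma 3

Write $v_z=W(z,\beta)$, and define
$$\tilde W(s,\beta)=v_s-\mathrm{Leb}\Big((-\infty,v_s]\cap\bigcup_z[v_z-\kappa,v_z]\Big),\qquad U(s,\beta)=-\sum_z\big(\tilde W(z,\beta)-\tilde W(s,\beta)\big)^+,$$
$$F=\tilde W+\lambda U,\qquad \Psi=12\sum_{z,z'}\big[\max(v_z,v_{z'})+\max(v_z,v_{z'}+\kappa)\big],$$
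$$J(x,\beta)=\mathbb E\big(W(s,\beta')-W(s',\beta')-\kappa\big)^+ .$$
Then $W-S\kappa\le\tilde W\le W$. Moreover, if $v_z\le v_s$, then
$$0\le\tilde W(s,\beta)-\tilde W(z,\beta)\le(v_s-v_z-\kappa)^+.\tag{4}$$

**(a)** The bounds on $F$ and $\Psi$ follow from the definitions.

As a function of $v\in\mathbb R^S$, $F(s,\cdot)$ is continuous. It is affine on each cell of the arrangement of hyperplanes $v_z-v_{z'}\in\{0,\kappa\}$. The partial derivatives of $\tilde W$ are at most $2$ in absolute value, so those of $F$ are at most $2+4\lambda S\le6$.

Across a facet, the gradient of $F$ thus jumps by $t(e_z-e_{z'})$ with $|t|\le12$. The gradient of $\Psi$ jumps by at least $12(e_z-e_{z'})$ in the convex direction. So $\Psi$ and $\Psi\pm F(s,\cdot)$ are convex in $v$. They are also nondecreasing in $v$, because the terms with $z=z'$ contribute $24$ to each partial derivative of $\Psi$. By Lemma 1 they are monotone in $\beta$.

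**(b)** Run an option from $(s_0,\beta_0)$. By (1),
$$\mathbb E\sum_{t<\theta}(r/\tau+\mathcal L\tilde W)\le(S+1)\kappa.\tag{5}$$

Fix a state $z$ and put $\Delta^z_t=W(z,\beta_t)-W(s_t,\beta_t)$. From a time $t\le\theta$, continue the run until it ends or is at $z$. This continuation is either empty or an option, namely the same one with $k(z)=1$. Apply (1) to it, and use that $W(z,\beta_t)$ is a submartingale. Since $\Delta^z$ vanishes at $z$,
$$(\Delta^z_t-\kappa)^+\le\mathbb E\big[(\Delta^z_\theta)^+\,\mathbf 1\{s_i\ne z\text{ for }t\le i<\theta\}\ \big|\ \text{history to time }t\big].$$

Use this at time $0$, and at each time $t+1$ with $t<\theta$ and $s_t=z$. The events involved are disjoint: either $z$ is not visited before $\theta$, or its last visit before $\theta$ is at time $t$. Hence
$$(\Delta^z_0-\kappa)^++\mathbb E\sum_{t<\theta}\mathbf 1\{s_t=z\}J(x_t,\beta_t)\le\mathbb E(\Delta^z_\theta)^+ .$$
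Here we also used that the end of the lifetime can only increase $\Delta^z_{t+1}$.

Now sum over $z$. By (4), $\sum_z(\Delta^z_0)^+\ge-U(s_0,\beta_0)$. Also
$$\sum_z(\Delta^z_\theta)^+\le-U(s_\theta,\beta_\theta)+S^2\kappa+S\,\mathbf 1\{s_\theta=\dagger\},$$
and $\mathbb P(s_\theta=\dagger)=\mathbb E\theta/\tau$. Therefore
$$\mathbb E\sum_{t<\theta}(J+\mathcal LU-S/\tau)\le2S^2\kappa.$$
Adding $\lambda$ times this to (5) proves (b).

**(c)** By (4) and $\lambda S\le1$,
$$F(s,\beta')-F(s',\beta')\le2\big(W(s,\beta')-W(s',\beta')-\kappa\big)^+.$$
By (a), $T_xF(s,\cdot)-F(s,\cdot)\ge-c$. Since $F\le1$, we get $\mathcal LF\ge-2J-c-1/\tau$, and (c) follows. ∎

### A.4 Proof of Lemma 4

Draw the internal randomness of the policy $\pi$ in advance. We first note that the hypothesis survives smoothing. For every fixed $n$, every option and every hyper-state,
$$\mathbb E\sum_{t<\theta}G_n(p-q)(x_t,\beta_t)\le4S\kappa.\tag{6}$$
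To see this, draw the free samples of $G_n$ before the run, and apply the hypothesis at the resulting belief. One-step options show in particular that $\bar p_i-\bar q_i\le4S\kappa$ always.

**Rounds.** We build the sampling process in rounds. At the start of a round, let $s_0$ be the real state, $n^0$ the current counts and $P_0$ the predictive transition law. Let $p_0(x)$ and $q_0(x)$ be the current smoothed values of $p$ and $q$. Put
$$f=p_0-q_0,\qquad w=p_0+q_0,\qquad \tilde k(x)=\frac{w(x)}u+\frac6{\xi\,m(n^0_x)}.$$
Call $x$ *light* if $\tilde k(x)\le1/2$, and *heavy* otherwise. For light $x$, let $k(x)$ be $\tilde k(x)$ rounded up to a power of two. Then $1/\tau\le k(x)\le1/2$.

We monitor the smoothed values of $p(x,\cdot)$, $q(x,\cdot)$ and $P_\beta(z\mid x)+\xi/\tau$ for all $x,z$. The last of these is unchanged by smoothing. The *alarm* rings as soon as, since the start of the round, the clock has advanced by more than $\xi$ or a monitored value has changed by a factor greater than $e^{2\xi}$.

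The *frozen problem* starts at $s_0$ and has transitions $P_0$ and the usual lifetime. At each state, one either stops or chooses a light pair $x$ at that state. After a choice, a coin ends the run with probability $k(x)$. Otherwise $x$ is played and earns $f(x)$. Any run with these coins, from any state and under any dynamics, satisfies
$$\mathbb E\sum_tk(x_t)\le1,\qquad\text{hence}\qquad\mathbb E\sum_tw(x_t)\le u.\tag{7}$$

Let $\chi$ be the optimal value of the frozen problem, and fix a deterministic stationary rule that attains it. The *test run* follows this rule from $s_0$ with fresh samples of the true MDP and its own lifetime coin. After its first coin, it is either empty or an option. Let $\zeta$ be the predictive probability that the alarm rings during it. There are two kinds of round.

- If $\zeta>\xi$, perform a *side round*. Carry out the test run, stopped at the alarm, as side queries.
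- If $\zeta\le\xi$, perform a *real round*. Let $x$ be the next pair of $\pi$. If $x$ is heavy, play it and end the round. If $x$ is light, end the round with probability $k(x)$ without playing it. Otherwise play it and repeat, unless the alarm rings or the lifetime ends.

The process stops when the real lifetime ends.

**Step 1: perturbed dynamics.** Consider a run of the frozen problem with history-dependent choices. Suppose each next state is drawn from a history-dependent law $P$ such that $P(z)+\xi/\tau$ is within a factor $e^{2\xi}$ of $P_0(z\mid x)+\xi/\tau$. We claim that its expected earnings are within $O(S\xi u)$ of the frozen value of some randomised stationary rule. If the run follows a stationary rule, the claim holds with that rule.

Let $d(x)$ be the expected number of plays of $x$. Let $P'(\cdot\mid x)$ be the average law used on those plays, or $P_0(\cdot\mid x)$ if $d(x)=0$. The expected numbers of arrivals satisfy
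$$a(z)=\mathbf 1\{z=s_0\}+\gamma\sum_xd(x)P'(z\mid x).$$
Consider the stationary rule that chooses $x$ at its state $s$ with probability $d(x)/((1-k(x))a(s))$. Under $P'$ it solves the same flow equations, whose solution is unique. So it has the same $d$.

Replace each of $P'$ and $P_0$ by $(P+\xi/\tau)/(1+S\xi/\tau)$. This changes each transition by at most $S\xi/\tau$ in total variation. A run has at most $\tau$ steps on average, and values lie in $[-u,u]$ by (7). So each value changes by at most $2S\xi u$. The two new kernels are entrywise within a factor $e^{2\xi}$.

We now use the matrix forest theorem (Pitman and Tang, 2018, Theorem 1.2). For an absorbing chain on $S$ transient states, it expresses each expected number of visits as a ratio of two polynomials with nonnegative coefficients. Their degrees are $S-1$ and $S$, and their variables are the off-diagonal transition probabilities and the absorption probabilities. Under our rule, the absorption probabilities do not depend on the kernel. The two occupancies are therefore within a factor $e^{4S\xi}$. With (7), this proves the claim.

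**Step 2: if $\zeta\le\xi$, then $\chi\le O(S\xi u)$.** Let the test run have $\theta$ steps. Let $b$ be the number of steps after which the alarm rings, with $b=\infty$ if it does not.

Consider the hybrid run that switches to the dynamics $P_0$ at the alarm. Step 1 applies to it, and by (7) its part after the alarm earns at most $\zeta u$ in expectation. Hence
$$\mathbb E\sum_{t<\theta\wedge b}f(x_t)\ge\chi-O(S\xi u).$$
By Lemma 2(a), before the alarm $G_{n^0}p$ and $G_{n^0}q$ are within a factor $e^{3\xi}$ of $p_0$ and $q_0$. Using (6), (7) and $p\ge0$, we obtain
$$\chi\le4S\kappa+O(S\xi u)+\mathbb E\sum_{b\le t<\theta}G_{n^0}q(x_t,\beta_t).\tag{8}$$

Fix one of the at most $S$ pairs $x$ that the rule uses, and put $Y_t=G_{n^0}q(x,\beta_t)$. By Lemma 2(a) and the choice of $k$, playing $x_t$ multiplies the expectation of $Y$ by at most $e^{\xi k(x_t)/2}$. Since $Y_t\le e^{3\xi}Y_0$ before the alarm, (7) gives
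$$\mathbb EY_{\theta\wedge b}\le(1+O(\xi))Y_0.$$
With probability at least $1-\xi$ there is no alarm, and then $Y_\theta\ge e^{-3\xi}Y_0$. It follows that
$$\mathbb E[Y_b;\,b\le\theta]\le O(\xi)Y_0.$$

Given the history before the coins at time $t$, step $t$ is played with probability at most $1-k(x_t)$. Also $(1-k)(e^{k/2}+k/2)\le1$. Hence
$$Y_t\mathbf 1\{t\le\theta\}+\tfrac12\sum_{i<t\wedge\theta}k(x_i)Y_i$$
is a supermartingale. Starting it at time $b$ gives
$$\mathbb E\sum_{b\le t<\theta}\mathbf 1\{x_t=x\}Y_t\le\frac{2\,\mathbb E[Y_b;\,b\le\theta]}{k(x)}\le O(\xi)\frac{q_0(x)}{k(x)}\le O(\xi u).$$
Sum over $x$ and substitute in (8). Since $\kappa=\xi u$, the claim follows.

**Step 3: one real round.** The light steps of a real round form a run of the type considered in Step 1. On each of them, $\bar p_i-\bar q_i\le f(x_i)+O(\xi)w(x_i)$. A heavy step adds at most $4S\kappa$. By Steps 1 and 2 and (7), the conditional expected sum of $\bar p_i-\bar q_i$ over a real round is at most $O(S\xi u)$.

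**Step 4: the number of alarms.** First stop the process after any fixed number of rounds. Let $\mathcal A$ and $\mathcal R$ be the expected numbers of alarms and of side rounds, and let $\Lambda$ be the final clock.

Fix a monitored value $X_i$. Let $D$ be the ratio of $e^{-\Lambda_i}X_i$ at the end of a round to its value at the start. By Lemma 2(a), the conditional mean of $D$ is at most $1$. So, conditionally on the start of the round,
$$\mathbb E[-\ln D]\ge\mathbb E[D-1-\ln D]\ge\frac{\xi^2}3\,\mathbb P(|\ln D|>\xi).$$
The sum of $-\ln D$ over rounds telescopes to at most $O(L)+\Lambda$, because $X_i\in[\xi/\tau,\,34S^2]$.

At each alarm, either the clock has advanced by more than $\xi$, or $|\ln D|>\xi$ for one of the at most $3S^2A$ monitored values. Hence
$$\mathcal A\le O(S^2A/\xi^2)\,(L+\mathbb E\Lambda).$$
The expected number of queries is at most $\tau(1+\mathcal R)$. Bounding the harmonic sums in $\Lambda$ and using Jensen's inequality gives
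$$\mathbb E\Lambda\le O(SA/\rho)\,\big(L+\ln(1+\mathcal R)\big).$$
A side round ends in an alarm with probability greater than $\xi$, so $\xi\mathcal R\le\mathcal A$.

These three inequalities imply $\ln(1+\mathcal R)=O(L)$. With $\Gamma=S^3A^3L/\xi^3$, they then give
$$\mathcal A=O(\Gamma),\qquad \mathbb E\Lambda/\xi=O(\Gamma),\qquad \mathcal R=O(\Gamma/\xi).\tag{9}$$
These bounds do not depend on the number of rounds, so they hold for the whole process. Each real round plays a step with probability at least $1/2$. The process therefore ends almost surely, after a finite expected number of queries.

**Step 5: summing.** Note that $u\Gamma=S^3\xi^2\le1$. By (7), a side round contributes at most $e^{2\xi}u$ to the expected sum of $\bar q_i$. By (9), the total is $O(u\Gamma/\xi)=O(S^3\xi)$. This is the second assertion of the lemma.

A real round ends with the lifetime, an alarm, a coin or a heavy step. The expected number of coin endings is
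$$\mathbb E\sum_{\text{light real}}\frac{k(x_i)}{1-k(x_i)}\le4\,\mathbb E\sum_{\text{light real}}\tilde k(x_i),$$
and each heavy step has $2\tilde k(x_i)>1$. Before the alarm, the frozen values of $w$ and $m$ are within a factor $e^{2\xi}$ of the current ones.

Put $B=\mathbb E\sum_{\rm real}(\bar p_i+\bar q_i)$. The expected number of real rounds is then at most
$$1+\mathcal A+O(B/u+\mathbb E\Lambda/\xi)=O\big((1+B)/u\big).$$
Multiplying by the bound of Step 3 proves the first assertion. ∎

### A.5 Proof of Lemma 5

This is the sparse sampling argument of Kearns et al. (2002). Let $\alpha=\varepsilon/(4H(H+1))$.

The scores of an option are independent and lie in $[0,1]$. With exact values at the children, their mean would be $Q^h$. Hoeffding's lemma gives
$$\mathbb E\max_o|\hat Q(o)-\mathbb E\hat Q(o)|\le\sqrt{\ln(2N)/(2M)}\le\alpha.$$
By induction, the value returned at depth $h$ has bias at most $h\alpha$. So a call at depth $h$ returns a $2h\alpha$-optimal option, except with probability at most $2Ne^{-2M\alpha^2}\le\varepsilon\delta/(4H)$.

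Give each of the $H$ top-level calls an independent seed. Conditionally on the seeds, the loss relative to $v^H$ is at most $H(H+1)\alpha=\varepsilon/4$ plus the expected number of failed calls. By Markov's inequality, the latter exceeds $\varepsilon/4$ with probability at most $\delta$.

The calls simulate at most $\sum_{h\le H}\sum_{i\le h}(NM)^i\le4(NM)^H$ runs, each of mean length at most $\tau$. ∎

## B Proof of Theorem 2

The states are $0$, $1$ and two absorbing states, *good* and *bad*. The reward is $1$ in the good state and $0$ elsewhere. The actions are $0$ and $1$, and the initial state is $0$.

Let $I=\{4,\dots,n+3\}$ and $t_j=1000\cdot16^j$. The prior draws independent fair bits $(b_j)_{j\in I}$ and an independent uniform index $\ell\in I$. From state $0$ or $1$, the process exits with probability $1/(5t_\ell)$. It then enters the good state if the action equals $b_\ell$, and the bad state otherwise. If it does not exit, the next state is a coin flip with bias
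$$\vartheta=\tfrac12+\sum_{j\in I}b_j4^{-j}.$$
Let $X$ be the index of the exit step. Given $\ell$, it is independent of the bits, the flips and the policy.

**An adaptive policy.** During $[t_j,t_{j+1})$, play bit $j$ of the admissible bias nearest to the mean of the first $t_j$ flips. Biases that differ in bit $j$ are at least $\frac23 4^{-j}$ apart. By Chebyshev's inequality, the bit is wrong with probability at most $9/4000$. Also
$$\mathbb P(t_\ell\le X<t_{\ell+1})\ge0.8-e^{-3.2}>0.759.$$
On this event $\gamma^{X+1}\ge0.999$, since $t_{n+4}\le\tau/1000$. Hence $v^*_\beta(0)\ge0.75$.

**Policies with few switches.** Suppose a policy uses at most $h$ stationary policies. Run it on the flips with exits suppressed, and let $w_j$ be the probability that it switches during the window $[16^{j-3},t_{j+1})$. Each time lies in at most seven windows, so $\sum_jw_j\le7h$.

Given $\ell=j$, the exit falls in window $j$ except with probability $0.041$. Suppose it does, and that there is no switch in the window. Then the exit action comes from the stationary policy in force just before the window, applied to the current state. That is a guess of $b_j$ from at most $16^{j-3}+1$ flips.

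For fixed values of the other bits, changing $b_j$ changes the law of these flips by at most
$$4.01\cdot16^{-j}(16^{j-3}+1)<0.00105$$
in Kullback–Leibler divergence. By Pinsker's inequality, the guess is correct with probability at most $0.512$. The value of the policy is therefore at most $0.553+7h/n$, which is at most $0.6$ when $h\le n/150$. ∎

## C Proof of Theorem 3

Here constants may depend on $S,A,Y$. Take $H$ from Theorem 1, so that $v^H\ge v^*-\varepsilon/2$. For a small constant $c_1$, put
$$\alpha=\frac{\varepsilon}{14H(H+1)},\quad T_1=\lceil\tau\ln(1/\alpha)\rceil,\quad T=2HT_1,\quad b_1=\ln\frac{(T+1)^{SAY}}\alpha,\quad \eta=\frac{c_1\alpha^2}{H(b_1+1)}.$$

Now let $n=(n_{xy})$ count observations, with $n_x=\sum_yn_{xy}$ and $|n|=\sum_xn_x$. With $D(a\|t)=a\ln(a/t)-a+t$, define
$$\ell_n(\mu)=\sum_{x,y}D\big(n_{xy}\,\|\,n_xP_\mu(y\mid x)\big)\ge0,\qquad b(n)=-\ln\int e^{-\ell_n}d\beta .$$
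The posterior $\beta_n$ is proportional to $e^{-\ell_n}\beta$. It minimises $\mathbb E_\nu\ell_n+\mathrm{KL}(\nu\|\beta)$ over $\nu$, and the minimum is $b(n)$.

**Exceptional runs.** Call a run of an option *exceptional* if it has more than $T_1$ steps or raises $b$ by more than $b_1$. We show that this has probability at most $2\alpha$.

The first event has probability at most $\gamma^{T_1}\le\alpha$. For a count increment $n'$, let $\mathrm{pred}(n')=\int\prod P_\mu(y\mid x)^{n'_{xy}}d\beta_n$, and let $\mathrm{ML}(n')$ be the maximum of the integrand over all MDPs. Since $\mathrm{ML}(n+n')\le\mathrm{ML}(n)\mathrm{ML}(n')$,
$$b(n+n')-b(n)\le\ln\big(\mathrm{ML}(n')/\mathrm{pred}(n')\big).$$
The probability of the increment $n'$ is $\omega(n')\,\mathrm{pred}(n')$, where $\omega(n')$ does not depend on the model and $\omega(n')\mathrm{ML}(n')\le1$. So each increment that raises $b$ by more than $b_1$ has probability at most $e^{-b_1}$. At most $(T+1)^{SAY}$ increments have length at most $T_1$, which gives the claim.

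**Cells.** Partition $\{n:|n|\le T\}$ by recording the following for each $x$:

- whether $n_x=0$, and otherwise $\lfloor(\ln n_x)/\eta\rfloor$;
- one most frequent observation;
- $\lfloor\sqrt{Tn_{xy}/n_x}/\eta\rfloor$ for each other observation $y$.

There are $\tau^{d/2}(\log\tau)^{O(1)}$ cells. We claim that any $n,n'$ in the same cell satisfy
$$|\ell_{n'}-\ell_n|\le O(\eta)(1+\ell_n),\tag{10}$$
with $\ell_n$ and $\ell_{n'}$ infinite at the same models.

Fix $x,y$ with $n_x>0$. Put $a=n_{xy}$, $a'=n'_{xy}n_x/n'_x$ and $t=n_xP_\mu(y\mid x)$. The recorded data imply that $a'=0$ if and only if $a=0$, and that $|a'-a|\le3Y\eta\sqrt a$. For the most frequent observation this follows by summing over the others. For $a\ge1$ and $t>0$,
$$D(a'\|t)-D(a\|t)=(a'-a)\ln(a/t)+D(a'\|a).$$
Here $D(a'\|a)\le(a'-a)^2/a$. Also $\sqrt a\,|\ln(a/t)|\le1+3D(a\|t)$, because $e^z-1-z\ge\min(z^2,|z|)/3$. Finally, the corresponding term of $\ell_{n'}$ is $(n'_x/n_x)D(a'\|t)$, and $n'_x/n_x\in[e^{-\eta},e^\eta]$. This proves (10).

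Suppose $b(n)\le H(b_1+1)$. The variational formula and (10) give $b(n')\le b(n)+1$. They also give
$$\mathrm{KL}(\beta_n\|\beta_{n'})+\mathrm{KL}(\beta_{n'}\|\beta_n)=\mathbb E_{\beta_n}(\ell_{n'}-\ell_n)+\mathbb E_{\beta_{n'}}(\ell_n-\ell_{n'})\le\alpha^2 .$$
So the two posteriors are within $\alpha$ in total variation. Each $Q^h(s,\cdot,o)$ is a supremum of averages of $[0,1]$-valued functions of $\mu$, so it differs by at most $\alpha$ between them.

**The planner.** Store the output of PLAN under the key (depth, state, cell), and reuse it whenever the key recurs. Count vectors with $|n|>T$ receive the value $0$ and an arbitrary option. Let $K_0$ be the number of keys, and use $M=\lceil\ln(4NK_0/\alpha)/(2\alpha^2)\rceil$. The expected number of calls is at most $K_0NM\tau=\tau^{1+d/2}(\log\tau)^{O(1)}$. Each call needs only polylogarithmic further work.

Each key is expanded at most once, with fresh runs. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ the following holds at every expansion and for every option:

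- the mean score computed with exact child values is within $\alpha$ of $Q^h$;
- at most a fraction $3\alpha$ of the runs is exceptional.

Call $n$ *$i$-regular* if $|n|\le2iT_1$ and $b(n)\le i(b_1+1)$. For $i<H$, a non-exceptional run started anywhere in the cell of an $i$-regular vector ends at an $(i+1)$-regular vector.

On the event above, induction on $h$ shows that at every $(H-h)$-regular vector the stored estimates are within $5h\alpha$ of $Q^h$. Each level adds $\alpha$ for the change within a cell, $\alpha$ for sampling and $3\alpha$ for exceptional runs.

The real trajectory starts at the $0$-regular vector $n=0$. It contains an exceptional run with probability at most $2H\alpha$. The expected loss relative to $v^H$ is therefore at most
$$5H(H+1)\alpha+(2H+1)\alpha\le\varepsilon/2.\qquad∎$$
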